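# What a Planar Network Can Hide: Entry–Exit Laws and a Converse to Fomin's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

When a region of a network is unobserved, a trajectory record retains only the points of entry and exit. We determine which tables of entry–exit probabilities arise from a Markov policy on some finite directed network drawn without crossings in a disk, with entries and exits on the boundary in a given order. Fomin proved that the circular minors of such a table are nonnegative. Our main result is that this condition is also sufficient. Entries and exits may be interleaved, the network may contain cycles, and minors may vanish. With $k$ entries and $l$ exits, $3kl$ edges always suffice, which is optimal up to a constant factor. The same condition characterizes the hitting matrices of planar Markov chains with two-way boundary states. This gives the nonreversible counterpart of the Colin de Verdière and Curtis–Ingerman–Morrow characterization of planar resistor networks. We obtain an exact planar reduction for modules with many boundary states, a bounded-size maximum-likelihood explanation of entry–exit records, and a polynomial-time test for the existence of a planar explanation. The realizing network is chosen by the construction and is not prescribed in advance.

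## 1 Introduction

Inverse reinforcement learning from incomplete trajectories explains each gap in a record by summing over the routes that could fill it (Mai et al., 2019; 2023). If an entire region is hidden, this sum depends on the region through one matrix, which lists the total weight of the routes from each entry to each exit. Everything that the records can reveal about the hidden rewards is contained in this matrix.

CoRoute (Anonymous, 2026) studies cyclic regions with one entry and one exit. It determines when such a module can be replaced by one edge in a regularized fitting problem, and it lists modules with more boundary states as a future direction. These modules raise a more basic issue. One edge can carry any positive weight, but routes between several entries and exits must meet when the region is planar. After they meet, a Markov policy cannot tell where they came from. We ask: *Which entry–exit behavior can a planar region produce, and how large must a planar explanation be?*

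Two special cases have classical answers. If entries and exits occupy opposite sides of the region, the answer is total nonnegativity (Lindström, 1973; Brenti, 1995). If the walk is reversible, the answer is given by the theory of planar resistor networks (Colin de Verdière, 1994; Curtis et al., 1998). Route choice fits neither case. Inbound and outbound roads alternate around a region, and travellers move preferentially toward their goals. For this general setting, Fomin (2001) proved a family of necessary determinant inequalities.

We prove that there are no further restrictions. The proof removes one boundary connection at a time while preserving Fomin's inequalities. The difficulty is that a connection from an exit back to a neighboring entry creates a cycle, and the weight required by the algebra need not define a convergent sum over walks. We show that in this situation the entry and exit can instead be exchanged through a shared intersection. A compactness argument handles the boundary between the two cases.

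Our contributions are:

- **Main result: a complete characterization.** Nonnegative circular minors characterize the transfer matrices of planar modules and the hitting matrices of planar Markov chains. Networks of quadratic size suffice (Theorems 4.1 and 4.2).
- **Supporting results.** Fomin's inequalities imply the larger family that defines the totally nonnegative Grassmannian. They also persist under every continuous change that preserves certain ranks (Section 3).
- **Consequences for learning and reduction.** We obtain exact planar reduction of optimal order, a bounded-size likelihood maximizer, and a polynomial-time test. We also show that cycles cannot be eliminated (Section 5).

Sections 2–3 set up the problem and the tools. Section 4 states the main theorems, and Section 5 applies them. Proofs are in the appendices.

## 2 Problem setup: hidden planar regions

### 2.1 Modules and transfer matrices

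Place $n$ *ports* clockwise on the boundary of a disk. Partition them into a set $I$ of $k$ entries and a set $O$ of $l$ exits, in any pattern.

A *planar module* is a finite directed graph drawn in the disk without crossings. Its vertices are the ports and some internal states. Entries have no incoming edges and exits have no outgoing edges. Loops, parallel edges and directed cycles are allowed. Each edge has a reward $r_e\in\mathbb R$ and weight $w_e=e^{r_e}$. The *transfer matrix* is

$$X_{ab}=\sum_{\tau:a\to b}\ \prod_{e\in\tau}w_e,\qquad a\in I,\ b\in O, \tag{1}$$

where $\tau$ ranges over all walks and repeated edges are counted each time. We require these sums to be finite. Internal states that lie on no entry–exit walk may be deleted.

### 2.2 Policies and entry–exit records

Suppose $X$ has no zero row, and delete those unused states. Let $h(v)$ be the total weight of walks from $v$ to the exits, with $h=1$ on exits. Then $\log h$ is the soft value function, and

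$$\pi(e)=w_e\,h(v)/h(u),\qquad e:u\to v, \tag{2}$$

is the maximum-entropy policy for $r$. A traveller who enters at $a$ leaves at $b$ with probability $X_{ab}/h(a)$. Conversely, a terminating policy defines a module whose weights are its positive transition probabilities. A row-stochastic matrix is therefore a transfer matrix exactly when it is the entry–exit law of a policy on a planar module.

We also consider boundary states that can be used in both directions. A *planar chain* is a finite Markov chain whose transition graph is drawn in the disk without crossings, with $n\ge2$ *terminals* on the boundary. Every internal state must be able to reach a terminal, and every terminal must be able to reach another terminal. Its *hitting matrix* $W$ has zero diagonal, and $W_{ij}$ is the probability that $j$ is the first terminal other than $i$ visited from $i$.

### 2.3 Circular minors

An *arc* is a set of cyclically consecutive boundary points. Two sets $A,B$ of equal size are *separated* if they lie in disjoint arcs. List them so that

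$$a_1,\dots,a_r,b_r,\dots,b_1$$

appear clockwise. The determinant $\det(X_{a_ib_j})_{i,j\le r}$ is a *circular minor*.

A matrix is *circularly nonnegative* if all its circular minors are nonnegative. For a transfer matrix we take $A\subseteq I$ and $B\subseteq O$. For a matrix indexed by terminals we take all separated pairs, so the diagonal plays no role. With four terminals, for example, the conditions are nonnegativity of the entries and the four rotations of $W_{12}W_{43}\ge W_{13}W_{42}$.

## 3 From circular minors to rank conditions

We begin with the known direction.

**Proposition 3.1 (Fomin, 2001).** *Transfer matrices of planar modules and hitting matrices of planar chains are circularly nonnegative.*

### 3.1 Interleaved entries and exits

Circular minors concern separated sets only. For arbitrary $A\subseteq I$ and $B\subseteq O$ of equal size, define

$$[A,B]_X=\sum_{\sigma:A\to B}(-1)^{\operatorname{cr}(\sigma)}\prod_{a\in A}X_{a\sigma(a)}. \tag{3}$$

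The sum is over bijections, and $\operatorname{cr}(\sigma)$ counts crossing pairs among the straight chords from $a$ to $\sigma(a)$. For separated sets, (3) is the circular minor.

**Lemma 3.2 (Separated sets suffice).** *If $X$ is circularly nonnegative, then $[A,B]_X\ge0$ for all $A,B$.*

The expressions (3) are the maximal minors of a single $k\times n$ matrix (Postnikov, 2006). The lemma therefore places $X$ in the totally nonnegative Grassmannian.

### 3.2 Which changes preserve the inequalities?

For an arc $J$, let $X[J]$ be the submatrix whose rows are the entries in $J$ and whose columns are the exits outside $J$. We call the numbers $\operatorname{rank}X[J]$ the *arc ranks*.

**Lemma 3.3 (Constant ranks preserve nonnegativity).** *Let $X(t)$ be a continuous family of real $I\times O$ matrices on an interval, with constant arc ranks. If one member is circularly nonnegative, then all are.*

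### 3.3 Limits of bounded networks

As transition probabilities vary, some cycles may become arbitrarily hard to leave. Contracting them preserves both planarity and the limiting boundary behavior.

**Lemma 3.4 (Closure).** *Fix the boundary and upper bounds on the numbers of internal states and edges. The hitting matrices of planar chains within these bounds form a closed set. If transfer matrices of planar modules within these bounds converge to a matrix with no zero row, then the limit is also realized within the bounds.*

## 4 Main result: a converse to Fomin's theorem

### 4.1 Modules with arbitrary boundary patterns

**Theorem 4.1 (Characterization of planar modules).** *Fix any cyclic arrangement of $k\ge1$ entries and $l\ge1$ exits. For a real $I\times O$ matrix $X$, the following are equivalent:*

1. *$X$ is the transfer matrix of a planar module.*
2. *$X$ is circularly nonnegative.*
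3. *$[A,B]_X\ge0$ for all $A\subseteq I$ and $B\subseteq O$ of equal size.*
4. *$X$ is the transfer matrix of a planar module with at most $2kl$ internal states and $3kl$ edges.*

For a table of entry–exit probabilities, the theorem gives an exact alternative. Either one negative determinant excludes every planar network and every reward, or a small planar network and a reward on it reproduce the table.

**Why the construction works.** Represent each exit by a coordinate vector and each entry by its row of $X$. Choose a shortest arc on which these vectors are linearly dependent. Removing a connection between its first two ports makes a shorter arc dependent. No arc rank changes before that happens, so Lemma 3.3 preserves the inequalities.

When the connection runs from an exit back to an entry, two nonnegative numbers $\theta$ and $x$ decide what is possible. If $\theta>x$, a feedback edge works, and the total weight of one circuit through it is $x/\theta<1$. If $\theta<x$, exchanging the two ports works, and the corresponding weight is $\theta/x<1$. Lemma 3.4 covers equality. After at most $l$ steps, an entry becomes isolated and can be deleted.

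### 4.2 Markov chains with two-way terminals

**Theorem 4.2 (Characterization of planar hitting matrices).** *Let $W$ be an $n\times n$ stochastic matrix with zero diagonal, $n\ge2$, and fix the cyclic order of its indices. Then*

$$\boxed{\,W\text{ is the hitting matrix of a planar chain}\iff W\text{ is circularly nonnegative.}\,}$$

*When these conditions hold, a chain with at most $2n^2$ internal states and $3n^2$ edges suffices.*

The theorem assumes neither reversibility nor strict positivity. To deduce it, we split each terminal into an entry and an exit. The matrix $W$ need not be circularly nonnegative on the split boundary, but we show that $(\mathrm{Id}-sW)^{-1}$ is. We realize this matrix by Theorem 4.1, rejoin the ports, and let $s$ tend to zero.

## 5 Consequences for learning and network reduction

### 5.1 Exact planar reduction

Suppose a planar module is part of a larger deterministic decision graph with an absorbing goal and finite soft values. Assume that its internal states meet only module edges, are never recorded, and are neither origins nor goals.

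**Corollary 5.1 (Reduction of optimal order).** *The module can be replaced by a planar module with the same ports and at most $3kl$ edges, preserving the soft values at all retained states and the law of the sequence of retained states. One replacement serves every choice of outside rewards and goal. For almost every circularly nonnegative matrix, every realizing module has at least $kl$ edges. For almost every planar hitting matrix, every realizing chain has at least $n(n-2)$ edges.*

A complete bipartite graph represents any transfer matrix with $kl$ edges, but it usually destroys planarity. The corollary keeps planarity at a cost of a factor of three. Reduced modules can therefore be joined and reduced again within the same model class.

### 5.2 Learning and testing without a map

**Corollary 5.2 (A bounded likelihood maximizer).** *Given finite entry–exit counts $N_{ab}\ge0$, the log likelihood $\sum_{a,b}N_{ab}\log X_{ab}$ attains its maximum over all planar modules with the given ports and all terminating policies on them. Some maximizer has at most $3kl$ edges.*

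The size bound does not depend on the number of records or on the true region.

**Corollary 5.3 (Polynomial-time recognition).** *For rational input and a given boundary order, the conditions of Theorems 4.1 and 4.2 can be decided in polynomial time.*

### 5.3 Cycles are necessary

**Proposition 5.4 (A roundabout has no acyclic equivalent).** *Let $1,3,5$ be entries and $2,4,6$ exits. For $0<w<1$, the matrix $X_{ab}=w^{(b-a)\bmod 6}$ is the transfer matrix of a planar module, but not of an acyclic planar module.*

Within the planar Markov model, entry–exit probabilities can thus reveal a cycle that is never observed.

## 6 Related work

Mai et al. (2019; 2023) estimate rewards from incomplete routes on a given network. CoRoute (Anonymous, 2026) certifies approximate completion and policy reuse for such learners. Its modules and its exact reduction motivated our question. When every state is recorded with the same known positive probability, a matrix inversion recovers the chain (Perets et al., 2023). Here internal states are never recorded, as in diffuse tomography (Singer et al., 1990).

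Colin de Verdière (1994) and Curtis et al. (1998) characterize the response matrices of resistor networks in a disk by symmetry and circular minors. Alman et al. (2015) and Kenyon & Wilson (2017) develop positivity tests for these matrices. Fomin (2001) proves necessity without symmetry, and Theorem 4.2 supplies sufficiency. Chen & Tan (2025) prove a shortest-path analogue, characterizing directed boundary distances by Monge inequalities.

The closest algebraic work is Postnikov (2006). He realizes every point of the totally nonnegative Grassmannian by a planar directed network in which walks carry signs determined by their winding. Those signed sums are not walk probabilities. A cycle of weight $w$ contributes $1/(1+w)$ for every $w>0$, whereas in (1) it contributes $1/(1-w)$ and requires $w<1$. His networks therefore do not give the realizations needed here. Theorem 4.1 shows that the two constructions nevertheless produce the same set of matrices.

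Removing connections between neighboring ports is an established method. It underlies Whitney's (1952) reduction, the resistor-network theory, and the bridge decompositions described by Lam (2016). We use it together with Oh's (2011) rank description of positroids. The additional ingredients are Lemma 3.2, the alternative between feedback and exchange, and the passage to two-way terminals. The contraction in Lemma 3.4 follows the classical idea of aggregating nearly closed classes (Simon & Ando, 1961).

## 7 Discussion and conclusion

Circular minors describe all the restrictions that planarity and the Markov property place on entry–exit behavior. Every admissible behavior has an explanation of quadratic size, and this size cannot be improved in order.

The results concern policies that depend on the current vertex of a planar graph. Overpasses, crossing diagonal moves and general turn-dependent rewards fall outside this class. The reduction preserves route weights, and we do not claim that it preserves CoRoute's regularized fitting cost. The construction contains a limiting step, so our polynomial-time claim covers recognition only. Deciding realizability on a prescribed planar map and computing the maximizer in Corollary 5.2 efficiently are not addressed here.

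## Guide to the appendices

Appendix C contains the main construction. It uses the results of Section 3, which are proved in Appendices A and B. Appendix D treats two-way terminals, and Appendix E proves the consequences.

## A Circular minors, signs and ranks

This appendix states the three results from total positivity that the main proof uses, then derives the supporting inequalities.

**(F) Fomin's identity** (Fomin, 2001, Sections 6–7). In a finite directed graph with nonnegative weights and finite walk sums $Z_{uv}$,

$$\det(Z_{a_ib_j})=\sum_\sigma\operatorname{sgn}(\sigma)\sum_{\tau_1,\dots,\tau_r}\prod_i w(\tau_i).$$

Here $\tau_i$ runs from $a_i$ to $b_{\sigma(i)}$, and $\tau_j$ avoids the loop erasure of $\tau_i$ whenever $i<j$.

**(P) Signed minors** (Postnikov, 2006, Proposition 5.2). Let $X$ be any real $I\times O$ matrix. Let $C(X)$ be the $k\times n$ matrix with the identity in columns $I$ and with $C_{ab}=(-1)^{s(a,b)}X_{ab}$ for $b\in O$. Here $s(a,b)$ counts the elements of $I$ strictly between $a$ and $b$ in the order $1,\dots,n$. Writing $\Delta_K$ for the maximal minor on columns $K$,

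$$\Delta_{(I\setminus A)\cup B}(C(X))=[A,B]_X.$$

Any $k\times n$ matrix with $\Delta_I\ne0$ is row equivalent to some $C(X)$. The formula then gives its ratios $\Delta_K/\Delta_I$.

**(O) Rank description of positroids** (Oh, 2011; see also Ardila et al., 2016, Section 5). Let $C$ be a $k\times n$ matrix of rank $k$ with nonnegative maximal minors. Then $\Delta_K(C)>0$ if and only if $|K\cap J|\le\operatorname{rank}C_J$ for every arc $J$, where $C_J$ consists of the columns in $J$.

**Proof of Proposition 3.1.** Apply (F) to a separated pair in a module, after deleting unused states. The loop erasures of a contributing family are disjoint paths. In a disk this forces $\sigma$ to be the identity, so the minor is nonnegative.

For a chain, let $X_{ij}$ be the probability that the next terminal visited after leaving $i$ is $j$. Then $W_{ij}=X_{ij}/(1-X_{ii})$ for $j\ne i$. Given separated $A,B$, delete the other terminals, the edges into $A$ and the edges out of $B$. The result is a module with transfer matrix $X_{A,B}$. ∎

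**Proof of Lemma 3.2.** Suppose $[A,B]_X<0$, with $r=|A|$ as small as possible. The pair is not separated. Discard all other ports. By (P), we obtain an $r\times2r$ matrix with $\Delta_A=1$, $\Delta_B<0$, and all other maximal minors nonnegative.

Apply (P) to this matrix with $B$ in the role of the entry set, and write the resulting $B\times A$ matrix as $-Z$. For $B'\subseteq B$ and $A'\subseteq A$ of size $j\ge1$,

$$(-1)^j[B',A']_Z=\Delta_{(B\setminus B')\cup A'}/\Delta_B\le0. \tag{4}$$

The case $j=1$ gives $Z\ge0$. The case $j=r$ gives $[B,A]_Z\ne0$, so some perfect matching uses only positive elements of $Z$. The case $j=2$ gives two facts.

- If two points of $A$ and two of $B$ alternate, both matchings between them are noncrossing. Both therefore have product zero.
- If they are separated, the product for the noncrossing matching is at most the product for the crossing matching.

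Among positive perfect matchings, choose one with the greatest total Euclidean chord length. Suppose two of its chords do not cross. By the first fact their endpoints are separated. By the second we may replace them with the crossing pair, which is strictly longer by the triangle inequality. Hence all chords cross one another. Numbering the points $1,\dots,2r$, this means that $i$ is matched with $i+r$, so these two points have opposite types.

If the type changed at most once along $1,\dots,r$, then $A,B$ would be separated. We can therefore choose three of these points with alternating types. Together with their partners they form a hexagon of alternating types whose three long diagonals are positive in $Z$.

Each side of the hexagon forms an alternating quadruple with the long diagonal disjoint from it. By the first fact, $Z$ vanishes on all six sides. The only nonzero matching on the hexagon thus consists of the three diagonals, and it has three crossings. This gives $[B',A']_Z<0$ with $j=3$, contradicting (4). ∎

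**Proof of Lemma 3.3.** The rank of the columns of $C(X)$ in an arc $J$ is

$$|J\cap I|+\operatorname{rank}C(X)_{I\setminus J,\;O\cap J}=|J\cap I|+\operatorname{rank}X[J^c].$$

To justify the equality, note that the parity of $s(a,b)$ is the sum of a function of $a$, a function of $b$, and the indicator of $a<b$. One of $J,J^c$ is an ordinary interval. On this block the indicator depends only on the index outside that interval. The signs therefore factor into row signs and column signs.

Thus every rank in (O) is constant along the family. The set of $t$ for which $X(t)$ is circularly nonnegative is closed. Let $t_0$ belong to it. By Lemma 3.2, all maximal minors of $C(X(t_0))$ are nonnegative. The positive ones stay positive near $t_0$. Each vanishing one violates a rank inequality in (O), so it vanishes for all $t$. The set is therefore also open, and it is the whole interval. ∎

## B Limits of planar networks

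This appendix proves Lemma 3.4. We allow a chain to have some absorbing terminals, which have no outgoing edges and no row in the hitting matrix. Call such a chain *proper* if every internal state can reach a terminal and every nonabsorbing terminal can reach another terminal.

It suffices to prove closure for proper chains while preserving the absorbing terminals and the terminals without incoming edges. Indeed, (2) converts modules into such chains. After passing to the limit, we restore each row sum by rescaling the edges that leave the corresponding entry.

Let $P_m$ be proper chains whose hitting matrices converge. Delete self-loops and renormalize, which does not change the hitting matrices. Pass to a subsequence on which the graph is fixed and $P_m\to P$. We use induction on the number of states.

**A proper limit.** If $P$ is proper, the linear systems for its hitting probabilities are nonsingular. The hitting matrices then converge to that of $P$.

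**Contracting a closed class.** Otherwise $P$ has a closed communicating class $K$ that contains no absorbing terminal and at most one terminal. Since there are no self-loops, $|K|\ge2$. In particular, $K$ contains no state without incoming edges. Let $\nu>0$ be the stationary law of $P$ on $K$.

Contract $K$ to one state. This preserves the drawing in the disk, because $K$ is connected and contains at most one terminal. Let the new state use each edge $u\to v$ leaving $K$ with probability proportional to $\nu(u)P_m(u,v)$. This gives proper chains $P_m'$ with fewer states and no more edges. It remains to show that $P_m$ and $P_m'$ have asymptotically equal hitting laws from each nonabsorbing terminal $i$.

Suppose first that $K$ contains a terminal $j\ne i$. The two chains agree until they enter $K$. From anywhere in $K$, the chain $P_m$ reaches $j$ before leaving $K$ with probability tending to one. This proves the claim in this case.

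Otherwise let $\mu_m$ count expected visits under $P_m$, starting at $i$ and stopping at the other terminals. These counts are finite by properness. If $\mu_m(K)=0$, contraction has no effect. If not, any limit $\mu$ of $\mu_m|_K/\mu_m(K)$ satisfies $\mu\ge\mu P$ on $K$. Both sides have total mass one, so $\mu=\nu$.

Now contract $K$ using $\mu_m$ in place of $\nu$. The edge flows $\mu_m(u)P_m(u,v)$ satisfy the visit equations of this contracted chain, so it has exactly the original hitting law from $i$. Its transition probabilities differ from those of $P_m'$ by factors $1+o(1)$.

A hitting probability is a ratio of two sums, over spanning forests, of products of transition probabilities (Freidlin & Wentzell, 2012, Chapter 6, Lemma 3.3). Each product has a bounded number of factors. The two hitting laws therefore also differ by factors $1+o(1)$, which completes the induction. ∎

## C Proof of the characterization for modules

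In Theorem 4.1, Proposition 3.1 gives (1)⇒(2), and Lemma 3.2 gives (2)⇔(3). The implication (4)⇒(1) is immediate. This appendix proves (2)⇒(4).

### C.1 Two ways to extend a module

Let ports 1 and 2 be neighbors, and let $Y$ be the transfer matrix of a planar module.

**Joining.** Draw an edge of weight $t>0$ from port 2 to port 1 just outside the disk. If port 2 is an exit, make it internal and attach a new exit by an edge of weight one. If port 1 is an entry, make it internal and attach a new entry in the same way. The effect is as follows.

| Port 1 | Port 2 | New transfer matrix |
|---|---|---|
| entry | entry | Add $t$ times row 1 to row 2 |
| exit | entry | Add $t$ to $Y_{21}$ |
| exit | exit | Add $t$ times column 2 to column 1 |
| entry | exit | $Y+\dfrac{t}{1-tY_{12}}Y_{\cdot2}Y_{1\cdot}$, provided $tY_{12}<1$ |

**Exchange.** Suppose 1 is an entry, 2 is an exit, and the module has clockwise order $2,1,3,\dots,n$. Put $y=Y_{12}$ and choose $x>0$. Multiply the weights of edges into exit 2 by $1/(x+y)$, and merge the two ports into one internal state $z$. Attach a new entry 1 to $z$ with weight $x/(x+y)$. Attach $z$ to a new exit 2 with weight $x$. Draw the new ports in the order $1,2,3,\dots,n$.

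The walks from $z$ to itself, including the empty walk, have total weight $(1-y/(x+y))^{-1}=(x+y)/x$. For $a\ne1$ and $b\ne2$, the new transfer matrix is therefore

$$X_{12}=x,\qquad X_{1b}=Y_{1b},\qquad X_{a2}=Y_{a2},\qquad X_{ab}=Y_{ab}+\frac{Y_{a2}Y_{1b}}{x}. \tag{5}$$

Both operations preserve planarity. Each adds at most two internal states and three edges.

### C.2 The induction

Assign a vector $v_j\in\mathbb R^O$ to each port. For an exit it is the coordinate vector, and for an entry it is the row of $X$. For every arc $J$,

$$\dim\operatorname{span}\{v_j:j\in J\}=|J\cap O|+\operatorname{rank}X[J]. \tag{6}$$

Call $J$ *dependent* if its vectors are linearly dependent, or equivalently if the rows of $X[J]$ are. Let $g$ be the smallest size of a dependent arc. Then $1\le g\le l+1$. Put

$$N=g-1+(k-1)l\le kl.$$

We prove by induction on $N+n$, over all boundary patterns, that a circularly nonnegative $X$ has a realization with at most $2N$ internal states and $3N$ edges.

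**Step 1: remove isolated ports.** Deleting a zero row leaves either no entries, in which case no edges are needed, or a matrix whose value of $N$ is at most $(k-1)l$. The vector of an exit with a zero column occurs in no linear dependence, so deleting that exit does not increase $N$. In either case we apply induction and restore the port as an isolated vertex.

Assume from now on that $X$ has no zero row or column. Then $g\ge2$. Number the ports so that $\{1,\dots,g\}$ is dependent. By minimality, both $v_1,\dots,v_{g-1}$ and $v_2,\dots,v_g$ are independent, and

$$v_1=\sum_{j=2}^g c_jv_j. \tag{7}$$

The arcs containing 2 but not 1 are $J_j=\{2,\dots,j\}$ for $2\le j\le n$. It suffices to obtain $X$ by one joining or exchange from a circularly nonnegative matrix with a dependent arc of size $g-1$. We do this in all cases but one, which we treat by a limit.

**Step 2: the cases without feedback.** Suppose ports 1 and 2 have one of the first three patterns in the table. Let $X(t)$, $t\ge0$, result from subtracting the stated term instead of adding it.

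In terms of vectors, this replaces $v_2$ by $v_2-\tau v_1$. In the first two cases $\tau=t$. In the third case $\tau=-t$, and all vectors are then expressed in the new basis of exit vectors.

Only the dimensions for the arcs $J_j$ can change. For $j<g$ they do not, because $v_1,\dots,v_j$ are independent. For $j\ge g$, equation (7) gives

$$v_2-\tau v_1\equiv(1-\tau c_2)v_2\pmod{\operatorname{span}(v_3,\dots,v_j)}.$$

All arc ranks are thus constant except possibly when $\tau c_2=1$. At that value, $J_g$ is dependent.

Since $X$ has no zero row or column, some element of $X(t)$ is negative for large $t$. By Lemma 3.3, the value $\tau c_2=1$ must occur at some $t_*>0$. The same lemma and continuity show that $X(t_*)$ is circularly nonnegative. Joining with weight $t_*$ recovers $X$.

**Step 3: ranks in the feedback case.** Now let port 1 be an entry and port 2 an exit. Define

$$x=X_{12},\qquad\alpha=X_{\cdot2},\qquad\beta^\top=X_{1\cdot},\qquad X(u)=X-u\alpha\beta^\top,\qquad R_j(u)=X(u)[J_j].$$

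Vectors are restricted to the relevant rows or columns whenever they multiply a block. Let $\lambda_a=c_a$ for entries $a\in J_g$, let $\lambda_a=0$ for other entries, and put $\theta=\lambda^\top\alpha$.

For $j<g$, the row $\beta^\top$ and the rows of $R_j(0)$ are independent, since they form $X[\{1,\dots,j\}]$. Hence $R_j(u)$ has independent rows for all $u$. For $j\ge g$, reading (7) on the exits beyond $j$ gives

$$\beta^\top=\lambda^\top R_j(0),\qquad R_j(u)=(\mathrm{Id}-u\alpha\lambda^\top)R_j(0),\qquad\lambda^\top R_j(u)=(1-u\theta)\beta^\top. \tag{8}$$

The matrix $\mathrm{Id}-u\alpha\lambda^\top$ has determinant $1-u\theta$. Every $R_j(u)$ therefore has constant rank while $u\theta\ne1$.

Every other arc block contains row 1 or column 2. Passing from $X$ to $X(u)$ multiplies such a block, on the left or right, by a matrix of determinant $1-ux$. Lemma 3.3 gives

$$X(u)\text{ is circularly nonnegative whenever }ux<1\text{ and }u\theta<1. \tag{9}$$

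**Step 4: remove the restriction involving $x$.** Let $\widetilde X(u)$ be obtained from $X$ by subtracting $u\alpha_a\beta_b$ only at positions with $2<a<b$. Its arc blocks are of four kinds.

- If the arc contains 1 and 2, multiples of row 1 are subtracted from other rows of its block.
- If it contains neither, multiples of column 2 are subtracted from other columns.
- If it contains 1 but not 2, its block is unchanged.
- If it is $J_j$, its block is $R_j(u)$.

All arc ranks are constant while $u\theta<1$. By Lemma 3.3 and continuity,

$$\widetilde X(u)\text{ is circularly nonnegative whenever }u\theta\le1. \tag{10}$$

In particular, the circular minors contained in $R_j(u)$ are nonnegative throughout this range.

This implies $\theta\ge0$. To see why, suppose $\theta<0$. Then both $\lambda$ and $\alpha$ are nonzero on the rows of $R_g(0)$. These rows are independent, so (8) shows that $\beta$ is nonzero on its columns. Some element of $R_g(u)$ is then negative for large $u$, contradicting (10).

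Also, $\theta$ and $x$ cannot both vanish. Otherwise (9) would hold for all $u$, although $\alpha\beta^\top$ has a positive element.

**Step 5: if $\theta>x$, use feedback.** Take $u=1/\theta$ and $Y=X(u)$. By (9) and continuity, $Y$ is circularly nonnegative. By (8), $\lambda^\top Y[J_g]=0$ with $\lambda\ne0$, so $J_g$ is dependent.

Join with weight $t=u/(1-ux)>0$. Since $tY_{12}=ux<1$, the walk sums converge. Row 1 and column 2 of $Y$ are $(1-ux)\beta^\top$ and $(1-ux)\alpha$. The new transfer matrix is therefore $Y+u\alpha\beta^\top=X$.

**Step 6: if $\theta<x$, use exchange.** On the boundary order $2,1,3,\dots,n$, define

$$Y_{12}=y=\frac{\theta}{1-\theta/x},\qquad Y_{1b}=\beta_b,\qquad Y_{a2}=\alpha_a,\qquad Y_{ab}=X_{ab}-\frac{\alpha_a\beta_b}{x}$$

for $a\ne1$ and $b\ne2$. By (5), exchange turns a realization of $Y$ into one of $X$. We check the two required properties of $Y$.

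*Circular nonnegativity.* Consider a circular minor that does not use both row 1 and column 2. Its index sets are also separated in the original order, with the same listing. Take the corresponding minor of $X(u)$, divide by $1-ux$ if it uses row 1 or column 2, and let $u$ increase to $1/x$. The limit is the minor of $Y$, which is nonnegative by (9).

If a circular minor uses both, its indices appear clockwise as $2,1,A,B$, and $y$ occupies its first diagonal position. If $A$ and $B$ are empty, the minor is $y\ge0$. Otherwise all of $A$ precedes all of $B$, so $(A,B)$ indexes a circular minor in some $R_j$. When $y>0$, taking the Schur complement of $y$ shows that the minor equals

$$y\,\det X\!\left(\frac1x+\frac1y\right)_{A,B}.$$

If $\theta>0$, then $1/x+1/y=1/\theta$, and (10) gives nonnegativity. If $\theta=0$, then (10) shows that this expression is nonnegative for every positive value of the corner element. Letting that value decrease to $y=0$ gives the claim.

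*A shorter dependent arc.* In the new order, $\{1,3,\dots,g\}$ is an arc of size $g-1$. Its block has the exits beyond $g$ and exit 2 as columns. Row 1 is $(\beta^\top,y)$. By (8), the combination of the other rows with coefficients $\lambda$ is

$$\big((1-\theta/x)\beta^\top,\ \theta\big)=(1-\theta/x)(\beta^\top,y).$$

Since $1-\theta/x\ne0$, the arc is dependent.

**Step 7: if $\theta=x>0$, pass to a limit.** For $\varepsilon>0$, the matrix $\widetilde X(-\varepsilon)$ is circularly nonnegative by (10). It has the same arc ranks as $X$, the same $x,\alpha,\beta$, and no zero row or column.

The vector $\lambda$ is determined by $\beta^\top=\lambda^\top R_g(0)$, because the rows of $R_g(0)$ are independent. By (8), the corresponding vector for $\widetilde X(-\varepsilon)$ is $\lambda/(1+\varepsilon\theta)$. The new value of $\theta$ is thus $\theta/(1+\varepsilon\theta)<x$.

Step 6 and the induction hypothesis realize $\widetilde X(-\varepsilon)$ with at most $2N$ internal states and $3N$ edges. Letting $\varepsilon\to0$ and applying Lemma 3.4 realizes $X$ within the same bounds. This completes the proof of Theorem 4.1. ∎

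## D Proof of the characterization for chains

Necessity in Theorem 4.2 is Proposition 3.1. For sufficiency, we first show that allowing walks to pass through one terminal preserves the inequalities.

**Lemma D.1.** *Let $M\ge0$ be a circularly nonnegative matrix indexed by terminals. For every terminal $j$ and every $t\ge0$, the matrix $M+tM_{\cdot j}M_{j\cdot}$ is circularly nonnegative.*

*Proof.* Fix separated $A,B$. If $j\in A\cup B$, the minor is multiplied by $1+tM_{jj}>0$.

Otherwise, after transposing if necessary, we may assume that $A\cup\{j\}$ and $B$ lie in disjoint arcs. The clockwise order is then $A_1,j,A_2,B$, where $A=A_1\cup A_2$. A determinant changes linearly under a rank-one update, so the new minor is

$$\det M_{A,B}+tD_1+tD_2,$$

where $D_i$ is the contribution of the part of column $j$ supported on $A_i$.

Split $j$ into an exit $j^-$ and an entry $j^+$, in the order $A_1,j^-,j^+,A_2,B$. Form a matrix with rows $A\cup\{j^+\}$ and columns $B\cup\{j^-\}$. Copy its elements from $M$, but set column $j^-$ to zero outside $A_1$.

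This matrix is circularly nonnegative. Its elements are nonnegative, and a circular minor without $j^-$ is a circular minor of $M$. A circular minor using $j^-$ and another exit has its rows in $A_1$ or in $\{j^+\}\cup A_2$. In the first case it is a circular minor of $M$, and in the second it has a zero column.

Realize this matrix by Theorem 4.1 and join $j^-$ to $j^+$ with weight $t$. Every $t>0$ is allowed, since the $(j^+,j^-)$ element is zero. Proposition 3.1 gives $\det M_{A,B}+tD_1\ge0$ for all $t>0$, so $D_1\ge0$. The mirror argument gives $D_2\ge0$. ∎

**The resolvent is circularly nonnegative.** Let $W$ be stochastic, with zero diagonal, and circularly nonnegative. For $0<s<1$, put $G=(\mathrm{Id}-sW)^{-1}$. Let $M^{(j)}$ sum the $sW$-weights of nonempty walks whose intermediate states lie in $\{1,\dots,j\}$. Then $M^{(0)}=sW$, $M^{(n)}=G-\mathrm{Id}$, and

$$M^{(j)}=M^{(j-1)}+\frac{M^{(j-1)}_{\cdot j}M^{(j-1)}_{j\cdot}}{1-M^{(j-1)}_{jj}}.$$

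The denominators are positive because the walk sums converge. By Lemma D.1, $G$ is circularly nonnegative as a matrix on terminals. The same argument applies to $G^D=(\mathrm{Id}-sW_{D^c,D^c})^{-1}$ for any set $D$ of deleted terminals.

**Splitting the terminals.** Replace each terminal $i$ by a neighboring entry $i^+$ and exit $i^-$. Regard $G$ as a matrix from these entries to these exits. Take a circular minor with underlying terminal sets $A,B$, and let $D=A\cap B$.

For $i\in D$, the neighbors $i^+,i^-$ lie where the two arcs meet, so $G_{ii}$ occupies the first or last diagonal position of the minor. The Schur complement of $G_{D,D}$ in $G$ is $G^D$. Hence the minor equals

$$\det G_{D,D}\cdot\det G^D_{A\setminus D,\;B\setminus D}.$$

The first factor is $\det(\mathrm{Id}-sW_{D^c,D^c})/\det(\mathrm{Id}-sW)>0$. The second is a circular minor of $G^D$, or an empty determinant. Thus $G$ is circularly nonnegative on the split boundary.

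**Rejoining the terminals.** Theorem 4.1 realizes $G$ with at most $2n^2$ internal states and $3n^2$ edges. Normalize by (2), and merge $i^+$ with $i^-$ for each $i$. This gives a planar chain with hitting probabilities

$$\frac{G_{ij}}{\sum_{j'\ne i}G_{ij'}}=W_{ij}+O(s),\qquad j\ne i.$$

Let $s\to0$ and apply Lemma 3.4. This proves Theorem 4.2. ∎

## E Proofs of the consequences

**Corollary 5.1.** Theorem 4.1 supplies a small module with the same transfer matrix. Group the complete routes by their sequence of retained states. Each passage through the module contributes one element of the transfer matrix, so each group keeps its total weight. Soft values are logarithms of sums of these weights, and route probabilities are their normalizations. Both are preserved.

For the lower bound, take a $k\times n$ Vandermonde matrix with positive maximal minors. By (P), it gives a matrix $X$ whose circular minors are all positive. The circularly nonnegative matrices therefore have positive measure in $\mathbb R^{kl}$. Up to isolated states, there are finitely many graphs with fewer than $kl$ edges. On each, the transfer matrix is a rational function of fewer than $kl$ weights. The union of their images has measure zero.

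For chains, take such a strictly positive matrix on the split boundary, delete its diagonal and normalize its rows. By Theorem 4.2, the hitting matrices then have nonempty interior among stochastic matrices with zero diagonal. That space has dimension $n(n-2)$, and the same count applies. ∎

**Corollary 5.2.** By Theorem 4.1 and (2), the attainable laws are the circularly nonnegative stochastic matrices. This set is compact. The log likelihood is upper semicontinuous on it and finite at the constant matrix. It therefore has a maximizer, which Theorem 4.1 realizes with at most $3kl$ edges. ∎

**Corollary 5.3.** For $0<\varepsilon<1$, the matrix $T_\varepsilon=(\varepsilon^{(i-j)^2})_{i,j\le n}$ has all minors positive, since it is a positive diagonal rescaling of a Vandermonde matrix with increasing positive nodes. It tends to the identity as $\varepsilon\to0$. By Lemma 3.2, (P) and the Cauchy–Binet formula, $X$ is circularly nonnegative exactly when all maximal minors of $C(X)T_\varepsilon$ are positive for all small $\varepsilon>0$.

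A $k\times l$ matrix has all minors positive if its $kl$ initial minors are positive. These are the minors on consecutive rows and columns that meet the first row or column (Gasca & Peña, 1992). Applying (P) with entry set $\{1,\dots,k\}$ turns this criterion into a fixed list of $kl+1$ maximal minors whose positivity implies that of all the others.

Each listed minor of $C(X)T_\varepsilon$ is a polynomial in $\varepsilon$ of degree at most $kn^2$. Compute it by interpolation, and check that it is nonzero with a positive lowest coefficient.

For a hitting matrix, Appendix D and the limit $G_{ij}/s\to W_{ij}$ show that $W$ is circularly nonnegative exactly when $G$ is so on the split boundary for all small $s>0$. Apply the preceding test to the positive multiple $\operatorname{adj}(\mathrm{Id}-sW)$ of $G$. The listed minors are now polynomials in two variables, of polynomial degree. Take the lowest nonzero coefficient first in $\varepsilon$ and then in $s$, and check its sign. ∎

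**Proposition 5.4.** Attach the six ports to a clockwise six-cycle with edge weights $w$. Give entry edges weight $1-w^6$ and exit edges weight one. This module has the stated transfer matrix.

Suppose an acyclic planar module has the same matrix. The circular minors on

$$\{1,3\}\times\{4,6\},\qquad\{3,5\}\times\{6,2\},\qquad\{5,1\}\times\{2,4\}$$

all vanish. By (F), none of these pairs of sets is linked by two disjoint paths. Menger's theorem gives vertices $z_1,z_2,z_3$ that meet all paths in the three respective blocks.

Paths $3\to6$, $5\to2$ and $1\to4$ exist, and each contains two of these vertices. The vertices are therefore totally ordered by reachability, possibly with ties. By rotational symmetry, assume that $z_1$ is in the middle.

Suppose $z_3\preceq z_1\preceq z_2$. Entry 1 reaches $z_3$, and $z_2$ reaches exit 6. Any path $z_3\to4$, $3\to z_2$ or $z_3\to z_2$ thus extends to a path in the first block. By acyclicity, it must itself contain $z_1$. It follows that every path from $\{3,5\}$ to $\{2,4\}$ contains $z_1$. Hence $X_{32}X_{54}=X_{34}X_{52}$, which says $w^{10}=w^4$.

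Suppose instead that $z_2\preceq z_1\preceq z_3$. Entry 3 reaches $z_2$, and $z_3$ reaches exit 4. The same argument shows that every path from $\{1,5\}$ to $\{2,6\}$ contains $z_1$. Hence $X_{12}X_{56}=X_{16}X_{52}$, which says $w^2=w^8$.

Both conclusions contradict $0<w<1$. ∎
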